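# A SHARP SAMPLE-SIZE THRESHOLD FOR SHARED-NOISE WASSERSTEIN ESTIMATES IN FLOW-MATCHING POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The effect of a perturbation on a flow-matching policy can be measured by running the clean and perturbed samplers on the same $n$ noise draws and solving an assignment problem between the outputs. The result is read as the Wasserstein-2 distance between the two action distributions. We ask what it measures when the perturbation size $\varepsilon$ is small. In action dimension $d\ge2$, we find its limit for every value of $\tau=\lim n\varepsilon^d$. As $\tau$ grows, the limit moves from the paired displacement to the true distance. For smooth displacement fields there is a sharp threshold $\tau_c$. Below it, with high probability, no sample is reassigned and the estimate equals the paired displacement exactly. Above it, a positive fraction of the samples is reassigned. We express $\tau_c$ through the time constant of Euclidean first-passage percolation and the largest density-weighted circulation of the displacement field. For a standard Gaussian rotated by an angle $\varepsilon$, the true distance is zero, but the estimate does not begin to fall until $n$ reaches $\varepsilon^{-d}$.

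## 1 INTRODUCTION

Flow-matching policies generate an action chunk by transporting Gaussian noise along a velocity field conditioned on the observation (Lipman et al., 2023). Anonymous (2026) bound the Wasserstein-2 shift caused by a visual perturbation by giving the clean and perturbed samplers the same noise. To evaluate the bound, they compute two statistics from shared-noise samples: the paired root-mean-square (RMS) displacement, and the empirical Wasserstein-2 distance obtained by optimal assignment. The gap between these statistics is used to assess how much the shared-noise coupling loses. This procedure raises a question: *how many shared-noise samples does optimal assignment need before it can detect that the coupling is suboptimal, and what does it report until then?*

The difficulty is that the clean and perturbed samples are strongly dependent. A smooth perturbation moves neighboring actions almost in parallel, so exchanging a few partners never helps. An improvement must pass partners along a long closed chain of samples. Whether such a chain pays depends both on the rotation of the displacement field at large scales and on the random gaps between neighboring samples. Once many chains pay, they compete for the same samples.

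We separate these two scales. At the small scale, we solve a stationary reassignment problem on a Poisson process. At the large scale, we remove the part of the displacement that no permutation can exploit. The small-scale problem has zero gain for all displacements up to a critical length, and this produces the threshold.

The paper makes three contributions. First, we determine the limit of the estimate in every sample-size regime (Section 4.1). Second, we locate the threshold for exact equality with the paired RMS, including its constant (Section 4.2). Third, we give a necessary and sufficient sample size for the estimate to be accurate, and evaluate the threshold in examples (Sections 4.3 and 5).

## 2 RELATED WORK

**Shared-noise couplings.** Chewi et al. (2026) compare the displacement between two exact flow maps with the Wasserstein distance between their targets. At the population level, it is classical that only the gradient part of an infinitesimal displacement contributes to this distance (Ambrosio et al., 2008, Chapter 8). For finite samples, Papp & Sherlock (2022) show that the empirical squared distance is biased upward even when the two samples are dependent. We compute this bias to leading order for small perturbations.

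**Random and planted matching.** Assignment between independent samples has been studied extensively (Ajtai et al., 1984; Goldman & Trevisan, 2021). The closest work to ours is Kunisky & Niles-Weed (2022), extended by Schwengber & Oliveira (2024), where each point receives independent noise of size $\varepsilon$. In fixed dimension, the original pairing stops being optimal at $\varepsilon\asymp n^{-2/d}$ because of exchanges of two points. Errors become macroscopic at $\varepsilon\asymp n^{-1/d}$. Under a smooth displacement, we show that the pairing stays exactly optimal up to the larger scale and then fails at a sharp constant. A recent preprint (arXiv:2612.34155) considers the related problem of learning a near-identity map from shuffled pairs.

**First-passage percolation and homogenization.** We use the shape theorem of Howard & Newman (1997; 2001). The density-weighted length in our threshold is known from shortest paths through random points (Hwang et al., 2016). Gladbach & Kopfer (2024) and Gladbach et al. (2024) homogenize transport problems on random graphs. Our problem allows jumps of any length and imposes a unit capacity at each point. Its analysis adapts two established ideas: minimax construction of correctors (Kosygina et al., 2006) and oscillating test functions (Murat & Tartar, 1997).

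## 3 PRELIMINARIES

**Shared-Noise Samples.** The Euler sampler is $z_{k+1}=z_k+h\,u^\theta_{t_k}(z_k\mid c)$ with Gaussian $z_0$. The executed action is $X=Sz_N\in\mathbb R^d$, where $S$ selects $d\ge2$ coordinates. With the same noise and context $c+\varepsilon\Delta c$, the action is $X^\varepsilon=X+\varepsilon V^\varepsilon$. Let $P$ and $Q_\varepsilon$ be the two laws. From $n$ independent noise draws, define

$$\widehat R^2=\frac1n\sum_i|X_i^\varepsilon-X_i|^2,\qquad \widehat W^2=\min_\pi\frac1n\sum_i|X_i^\varepsilon-X_{\pi(i)}|^2,\tag{1}$$

where $\pi$ ranges over permutations. Throughout, $d$ is fixed, $n\to\infty$ and $\varepsilon=\varepsilon_n\to0$. We always assume (A), and assume (B) where stated.

- **(A)** $X$ has a continuous positive density $\rho$, $\mathbb E|X|^2<\infty$, and $V^\varepsilon\to V$ in $L^2$.
- **(B)** $\rho(z)\le C_0e^{-c_0|z|^2}$ for some $C_0,c_0>0$, and $V^\varepsilon=v_\varepsilon(X)$ for maps $v_\varepsilon$ with a common Lipschitz constant $L$.

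Suppose the velocity fields are $C^2$ in $(z,c)$ with bounded first and second derivatives, and $h\sup\|\nabla_zu^\theta\|<1$. Then $z_0\mapsto z_N$ is a bi-Lipschitz diffeomorphism. Hence (A) holds, and (B) holds for the full chunk $S=I$. The limit $V$ is the first-order prediction $S\hat\delta_N$ of Anonymous (2026).

When coordinates are discarded, $V$ need not be a function of $X$. We therefore represent $(X,V)$ in law as $(X,v(X,\omega))$, with an independent uniform label $\omega\in[0,1]$. We regard $v(z)=v(z,\cdot)$ as an element of $H=L^2([0,1];\mathbb R^d)$, with norm $\|\cdot\|$, and identify vectors with constants in $H$.

**Poisson Processes.** Let $\eta_r$ be a Poisson process of intensity $r$ on $\mathbb R^d$, with independent uniform labels $\omega_x$. Write $\mathbb E^0$ for expectation with an extra point at the origin, $|A|$ for volume, and $B_1$ for the unit ball. We use two published results.

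- **(F1)** (Howard & Newman, 1997; 2001.) Let $T(x,y)$ be the infimum of $\sum_i|x_{i+1}-x_i|^2$ over paths in $\eta_1$ from the point nearest $x$ to the point nearest $y$. There is $\mu_d\in(0,\infty)$ such that $T(0,y)/|y|\to\mu_d$ as $|y|\to\infty$, almost surely and in $L^1$.
- **(F2)** (Hoffman et al., 2009, Theorem 2.) For $\alpha>1/r$ there is a translation-covariant map $q:\mathbb R^d\to\eta_r$, defined almost everywhere and independent of the labels, such that $|q^{-1}(x)|\le\alpha$ for all $x$ and $\mathbb E e^{c|q(0)|^d}<\infty$ for some $c>0$.

## 4 WHAT OPTIMAL ASSIGNMENT MEASURES

We first find the limit of $\widehat W/\varepsilon$, and then determine when it coincides with the paired displacement.

### 4.1 From Assignment to a Variational Problem

Put $x_i=X_i/\varepsilon$ and $\Delta_i=x_{\pi(i)}-x_i$. Expanding (1) gives the total gain from reassignment,

$$G:=\frac{n(\widehat R^2-\widehat W^2)}{\varepsilon^2}=\max_\pi\sum_i\big[2V_i^\varepsilon\cdot\Delta_i-|\Delta_i|^2\big].\tag{2}$$

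If $n\varepsilon^d\to\tau$, the points $x_i$ near $z/\varepsilon$ resemble a Poisson process of intensity $\tau\rho(z)$.

**Local gain.** A *plan* is a measurable, translation-covariant family of weights $p(x,y)\ge0$ on distinct points of $\eta_r$, with $\sum_yp(x,y)\le1$. It is *balanced* if $\sum_yp(x,y)=\sum_yp(y,x)$ for every $x$ and $\mathbb E^0\sum_yp(0,y)|y|^2<\infty$. A balanced plan is thus a stationary fractional permutation. For $\xi\in H$, define

$$g_r(\xi)=\sup_{p\text{ balanced}}\mathbb E^0\sum_yp(0,y)\big[2\xi(\omega_0)\cdot y-|y|^2\big],\tag{3}$$

and set $g_0=0$ and $g_\infty(\xi)=\|\xi\|^2$.

**Removing gradients.** Every permutation preserves $\sum_i\varphi(X_i)$. For $\varphi\in C_c^\infty$, Taylor's formula therefore gives

$$\Big|2\sum_i\nabla\varphi(X_i)\cdot\Delta_i\Big|\le\varepsilon\|\nabla^2\varphi\|_\infty\sum_i|\Delta_i|^2.\tag{4}$$

Subtracting a gradient from the displacement leaves the gain unchanged to leading order. This leads to

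$$D(\tau)=\inf_{\varphi\in C_c^\infty}I_\tau(\varphi),\qquad I_\tau(\varphi)=\int\rho(z)\,g_{\tau\rho(z)}\big(v(z)-\nabla\varphi(z)\big)\,dz.\tag{5}$$

**Theorem 1 (Limit of the shared-noise estimate)** *Assume (A). If $n\varepsilon^d\to\tau\in[0,\infty]$, then*

$$\widehat W^2/\varepsilon^2\longrightarrow\mathbb E|V|^2-D(\tau)\quad\text{in }L^1.\tag{6}$$

*The function $D$ is continuous and nondecreasing on $[0,\infty]$. The limit in (6) equals $\lim\widehat R^2/\varepsilon^2$ at $\tau=0$ and $\lim W_2^2(P,Q_\varepsilon)/\varepsilon^2$ at $\tau=\infty$.*

Appendix A.1.3 contains the proof.

### 4.2 The Threshold

Consider passing partners along a closed curve. By (2), the reward is twice the circulation of $v$. By (F1), the cheapest chain costs $\mu_d(\tau\rho)^{-1/d}$ per unit length. When $V=v(X)$, we accordingly define

$$\kappa=\inf_{\varphi\in W^{1,1}_{\rm loc}}\operatorname*{ess\,sup}\rho^{1/d}|v-\nabla\varphi|,\qquad \tau_c=\Big(\frac{\mu_d}{2\kappa}\Big)^d.\tag{7}$$

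For continuous $v$, this is the best ratio of circulation to weighted length:

$$\kappa=\sup_{\gamma\text{ closed polygon}}\frac{\oint_\gamma v\cdot dz}{\oint_\gamma\rho^{-1/d}\,ds}.\tag{8}$$

The equivalence is an instance of the duality for Mañé's critical value (Contreras et al., 1998).

**Proposition 1 (When the gain vanishes)** *Let $0<r,\tau<\infty$.*

*(a) $g_r(\xi)=0$ if and only if $\xi$ is a constant vector of length at most $\mu_dr^{-1/d}/2$.*

*(b) $D(\tau)=0$ if and only if $V$ is a function of $X$ and $\tau\le\tau_c$.*

This proposition concerns the leading order only. Under (B), we can rule out every improving cycle, including short cycles and cycles in the tails of $P$. In that case $\tau_c>0$, and $\tau_c<\infty$ unless $v$ is a gradient.

**Theorem 2 (Sharp threshold)** *Assume (A) and (B).*

*(i) If $\limsup n\varepsilon^d<\tau_c$, then with probability tending to one the shared-noise pairing is the unique optimal assignment, so $\widehat W=\widehat R$.*

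*(ii) If $\liminf n\varepsilon^d>\tau_c$, there is $c>0$ such that, with probability tending to one, $\widehat W\le(1-c)\widehat R$ and every optimal assignment moves at least $cn$ samples.*

Proposition 1 and (8) are proved in Appendix A.1.4, and Theorem 2 in Appendix A.1.5.

### 4.3 From the Limit to Sample Sizes

Let $V^\perp$ be the component of $V$ orthogonal in $L^2$ to all $\nabla\varphi(X)$, $\varphi\in C_c^\infty$. Then $D(\infty)=\mathbb E|V^\perp|^2$, so the shared-noise coupling is optimal to first order exactly when $V^\perp=0$.

**Corollary 1 (Sample size for accuracy)** *Assume (A) and $V^\perp\ne0$. Then $\widehat W-W_2(P,Q_\varepsilon)=o(\varepsilon)$ in probability if and only if $n\varepsilon^d\to\infty$. If $n\varepsilon^d\to\tau<\infty$, then*

$$\frac{\widehat W^2-W_2^2(P,Q_\varepsilon)}{\varepsilon^2}\longrightarrow D(\infty)-D(\tau)\ge\mathbb E\Big[|V^\perp|^2e^{-\tau\rho(X)|B_1||V^\perp|^d}\Big].\tag{9}$$

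Routine estimates make the constant in the threshold explicit in high dimension.

**Proposition 2 (The time constant)** *For all $d\ge2$, $\mu_d\ge\sqrt{2d/(\pi e)}$. The ratio of the two sides tends to one as $d\to\infty$.*

Both statements are proved in Appendix A.1.6.

## 5 EXAMPLES AND ANALYSIS

**A Rotated Gaussian.** Let $X\sim\mathcal N(0,I)$ and $X^\varepsilon=e^{\varepsilon A}X$, where $A$ is skew-symmetric with operator norm one. Then $W_2(P,Q_\varepsilon)=0$ and $v(z)=Az$. Taking $\varphi=0$ in (7) gives

$$\kappa\le(2\pi)^{-1/2}\sup_{s>0}se^{-s^2/(2d)}=\sqrt{d/(2\pi e)}.$$

A circle of radius $\sqrt d$ in a plane of fastest rotation gives equality in (8). By Proposition 2, $\tau_c\ge1$, and $\tau_c^{1/d}\to1$ as $d\to\infty$. So whenever $\limsup n\varepsilon^d<1$, assignment reports the full paired displacement between two identical distributions.

**Exact Training.** The effect does not require training error. The exact flow-matching map to $\mathcal N(0,\Sigma)$ is $z\mapsto Mz$ with $M=\Sigma^{1/2}$. A change $\dot\Sigma$ of the covariance gives $v(z)=\dot MM^{-1}z$. This field is a gradient only if $\dot\Sigma$ commutes with $\Sigma$. Otherwise $0<\tau_c<\infty$.

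**Reading Experimental Comparisons.** There is also an elementary bound at finite $n$. Subtracting a constant from all displacements leaves (2) unchanged. Fix a vector $m$ and put $\delta=X^\varepsilon-X-m$. A sample can gain only if another clean sample lies in the ball $B(X+\delta,|\delta|)$, so

$$\mathbb E\big[\widehat R^2-\widehat W^2\big]\le\mathbb E\Big[|\delta|^2\min\big\{1,\;nP\big(B(X+\delta,|\delta|)\big)\big\}\Big].\tag{10}$$

Anonymous (2026) use $n=512$ with $d=70$, and $n=8$ with $d=120$. If these balls have mass well below $1/n$, the two statistics agree however lossy the coupling is. Their upper bound remains valid, but the comparison then tests its tightness against the paired RMS. Tightness against the population distance needs separate evidence, such as a mean shift that accounts for most of the displacement.

## 6 CONCLUSION AND FUTURE WORK

Optimal assignment between shared-noise samples interpolates between the paired displacement and the Wasserstein distance as $n\varepsilon^d$ grows. For smooth displacement fields, it returns the paired displacement exactly until $n$ reaches $(\mu_d/(2\kappa\varepsilon))^d$.

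The theorems are asymptotic in fixed dimension and give no convergence rate. We have no closed form for $g_r$ above its threshold, and we do not decide whether the pairing is exactly optimal at $\tau=\tau_c$. These are natural next questions, as is the regime in which $d$ grows with $n$.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments.

## A APPENDIX

### A.1 Proofs

Constants $C,c>0$ may change from line to line and never depend on $n$. We use the Campbell–Mecke formula and two standard facts (Daley & Vere-Jones, 2008, Chapters 12–13).

*Mass transport:* $\mathbb E^0\sum_yf(0,y)=\mathbb E^0\sum_yf(y,0)$ for covariant $f$ that is nonnegative or integrable.

*The ergodic theorem:* if $f_x$ is an integrable function of the configuration seen from $x$, then almost surely $\varepsilon^d\sum_{x\in\eta_r}f_x\delta_{\varepsilon x}\to r\,\mathbb E^0f\,dz$ vaguely. The analogous statement holds for integrable stationary fields.

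#### A.1.1 The Local Gain

For a balanced plan, put

$$j_p(\omega)=\mathbb E^0\Big[\sum_yp(0,y)\,y\,\Big|\,\omega_0=\omega\Big],\qquad s_p=\mathbb E^0\sum_yp(0,y)|y|^2.$$

Then $\|j_p\|^2\le s_p$ and $g_r(\xi)=\sup_p(2\langle\xi,j_p\rangle-s_p)$. For an element of $H$, a bar denotes its mean over $\omega$.

**Lemma 1** *(a) The function $g_r$ is convex, $0\le g_r(\xi)\le\|\xi\|^2$, $g_r(\xi)=r^{-2/d}g_1(r^{1/d}\xi)$, and*
$$|g_r(\xi)-g_r(\xi')|\le4\max(\|\xi\|,\|\xi'\|)\,\|\xi-\xi'\|.$$

*(b) For $\lambda\in(0,1)$ and $a\in\mathbb R^d$, some balanced plan has $j_p=\lambda a$ and $s_p\le\lambda|a|^2+C_\lambda r^{-2/d}$. Hence $g_r(\xi)\ge\lambda|\bar\xi|^2-C_\lambda r^{-2/d}$.*

*(c) The value $g_r(\xi)$ is nondecreasing in $r$, tends to $\|\xi\|^2$ as $r\to\infty$, and is at most $\int_0^1|\xi|^2(1-e^{-r|B_1||\xi|^d})\,d\omega$.*

**Proof.** (a) We have a supremum of affine functions that includes the zero function. A plan of nonnegative value has $\|j_p\|\le2\|\xi\|$, which gives the Lipschitz bound. The scaling identity follows by dilation.

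(b) Take $q$ from (F2) with $\alpha=1/(\lambda r)$, and set
$$p(x,y)=\lambda r\,|\{z:q(z)=x,\ q(z+a)=y\}|.$$
With the diagonal included, the row and column sums at $x$ both equal $\lambda r|q^{-1}(x)|\le1$. Deleting the diagonal preserves balance. For $F(0)=0$, Campbell's formula gives $\mathbb E^0\sum_yp(0,y)F(y)=\lambda\mathbb EF(q(a)-q(0))$. By stationarity, $q(a)-q(0)-a$ is centered, and its second moment is at most $4\mathbb E|q(0)|^2=C_\lambda r^{-2/d}$.

(c) For $r<r'$, thin $\eta_{r'}$ to intensity $r$ and apply a balanced plan to the retained points. Average over the thinning and multiply by $r'/r$. This gives a balanced plan on $\eta_{r'}$ with the same value per point, which proves monotonicity.

If $\xi$ takes finitely many values, apply (b) separately to the points carrying each value. This gives $\liminf_{r\to\infty}g_r(\xi)\ge\lambda\|\xi\|^2$ for every $\lambda<1$. Part (a) extends the limit to all $\xi$.

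Finally, $2\xi\cdot y-|y|^2$ is at most $|\xi|^2$ and is positive only on $B(\xi,|\xi|)$. This gives the upper bound. ∎

**Lemma 2 (Correctors)** *For bounded $\xi$ and $\delta>0$, there is a bounded function $\psi_x$ of the configuration seen from $x$ such that*
$$\mathbb E^0\max_{y\in\eta_r}\big[2\xi(\omega_0)\cdot y-|y|^2+\psi_0-\psi_y\big]\le g_r(\xi)+\delta,$$
*where $y=0$ is allowed.*

**Proof.** Let $\gamma$ be the infimum of the left side over bounded $\psi$. For any plan $p$, balanced or not, define
$$\mathcal L(p,\psi)=\mathbb E^0\sum_{y\ne0}p(0,y)\big[2\xi(\omega_0)\cdot y-|y|^2+\psi_0-\psi_y\big].$$
Choosing a maximizing $y$ shows that $\max_p\mathcal L(p,\psi)\ge\gamma$.

Plans form a convex weak-* compact subset of $L^\infty$ of the measure $\mathbb E^0\sum_{y\ne0}$. The bracket is negative beyond a radius depending only on the bounds for $\xi$ and $\psi$. Hence $\mathcal L(\cdot,\psi)$ is a decreasing limit of continuous functionals, and $\{p:\mathcal L(p,\psi)\ge\gamma\}$ is compact.

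Given $\psi^1,\dots,\psi^k$, restrict to plans supported within the largest of their radii. There $\mathcal L$ is continuous and affine in each variable. The minimax theorem on the convex hull of the $\psi^i$ gives a plan with $\mathcal L(p,\psi^i)\ge\gamma$ for all $i$. By compactness, a single plan $p$ satisfies $\mathcal L(p,\psi)\ge\gamma$ for every bounded $\psi$.

Taking $\psi=0$ shows that $p$ has a finite second moment. By mass transport,
$$\mathcal L(p,\psi)=\mathcal L(p,0)+\mathbb E^0\Big[\psi_0\sum_y\big(p(0,y)-p(y,0)\big)\Big].$$
This is bounded below over all $\psi$, so $p$ is balanced. Thus $g_r(\xi)\ge\mathcal L(p,0)\ge\gamma$. ∎

#### A.1.2 The Variational Problem

**Lemma 3** *For $0<\tau\le\infty$, $D(\tau)$ is the minimum of $I_\tau$ over $W^{1,1}_{\rm loc}$. It depends continuously on $V\in L^2$. It is continuous and nondecreasing in $\tau\in[0,\infty]$.*

**Proof.** Let $\varphi\in W^{1,1}_{\rm loc}$ with $I_\tau(\varphi)<\infty$. Lemma 1(b) gives $\nabla\varphi\in L^2_{\rm loc}$. Truncating $\varphi$ at $\pm M$ increases $I_\tau$ by at most $\int_{|\varphi|\ge M}\rho\|v\|^2$, which tends to zero. We may therefore suppose that $\varphi$ is bounded.

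Let $\chi$ be a cutoff equal to one on $B(0,R)$, with $|\nabla\chi|\le1/R$. Convexity gives
$$I_\tau\big((1-\delta)\chi\varphi\big)\le I_\tau(\varphi)+\int_{|z|>R}\rho\|v\|^2+\delta\int\rho\,\big\|v-\tfrac{1-\delta}{\delta}\varphi\nabla\chi\big\|^2.$$
The last two terms vanish as $R\to\infty$ and then $\delta\to0$. Mollifying and using Lemma 1(a) shows that $D(\tau)\le I_\tau(\varphi)$.

By Lemma 1(b), a minimizing sequence has gradients bounded in $L^2_{\rm loc}$. On each ball the functional is convex and continuous, hence weakly lower semicontinuous. A weak limit is therefore a minimizer.

For another displacement $V'$, replace $\varphi$ by $(1-\delta)\varphi$ and use convexity:
$$D(\tau;V')\le D(\tau;V)+\delta^{-1}\mathbb E|V'-(1-\delta)V|^2.$$
Taking $\delta=\|V-V'\|_{L^2}$ and exchanging roles proves continuity in $V$. Since $D(\tau;V)=\tau^{-2/d}D(1;\tau^{1/d}V)$, this also gives continuity on $(0,\infty)$. Lemma 1(c) gives monotonicity and $D(\tau)\le I_\tau(0)\to0$ as $\tau\to0$.

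Finally, let $\varphi$ be a weak limit of minimizers along $\tau_k\to\infty$. Monotonicity and lower semicontinuity give $I_\tau(\varphi)\le\lim_kD(\tau_k)$ for every finite $\tau$. Monotone convergence then gives $D(\infty)\le\lim_kD(\tau_k)$. ∎

#### A.1.3 Proof of Theorem 1

**Step 1: Reduction and coupling.** Since $\widehat R^2/\varepsilon^2\to\mathbb E|V|^2$ in $L^1$, we must show that $G/n\to D(\tau)$.

An optimal permutation in (2) has nonnegative gain, so $\sum|\Delta_i|^2\le4\sum|V_i^\varepsilon|^2$. The gains for two displacements therefore satisfy
$$\mathbb E|G(V)-G(V')|/n\le4(\|V\|_{L^2}+\|V'\|_{L^2})\|V-V'\|_{L^2},$$
and the same bound holds pathwise with empirical norms. By Lemma 3, we may assume that $V^\varepsilon=v(X,\omega)$, with $v$ continuous and compactly supported. Put $K=\sup|v|$. Then $0\le G/n\le K^2$, so convergence in probability suffices.

Suppose first that $0<\tau<\infty$. Take a unit Poisson process of triples $(x,\omega,t)\in\mathbb R^d\times[0,1]\times(0,\infty)$, and let $\eta_r$ consist of the points with $t\le r$. Let $\mathcal X$ be the $n$ points with the smallest values of $t/\rho(\varepsilon x)$. Their pairs $(\varepsilon x,\omega)$ are independent copies of $(X,\omega)$, and
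$$\mathcal X=\{x:t\le\tau_n\rho(\varepsilon x)\},\tag{11}$$
where $\tau_n\varepsilon^{-d}$ is Gamma distributed with shape $n$. By Borel–Cantelli, $\tau_n\to\tau$ almost surely.

We use the ergodic theorem for countably many functions only, and work on an event of probability one where all these limits hold. Write $v_x=v(\varepsilon x,\omega_x)$.

**Step 2: Upper bound.** Fix $\varphi\in C_c^\infty$ and put $w=v-\nabla\varphi$. By (4), $G(v)\le G(w)+C\varepsilon n$.

Cover the support of $w$ by finitely many disjoint small cubes $Q$. On each, replace $w$ by its value $w_Q\in H$ at the center. The resulting change in $G/n$ vanishes with the mesh. Choose $r_Q$ slightly larger than $\tau\sup_Q\rho$. By (11), $\mathcal X\cap(Q/\varepsilon)\subset\eta_{r_Q}$ for large $n$.

For $\varepsilon x\in Q$, let $\psi_x$ be the corrector of Lemma 2 for $(r_Q,w_Q)$. Put $\psi_x=0$ elsewhere. Permutations preserve $\sum\psi_x$, so
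$$G(w)\le\sum_{x\in\mathcal X}\max_{y\in\mathcal X}\big[2w_x\cdot(y-x)-|y-x|^2+\psi_x-\psi_y\big].$$

Each maximum is bounded and is attained within a fixed distance of $x$. Only $o(\varepsilon^{-d})$ points lie within that distance of the boundary of a cube $Q/\varepsilon$. The remaining points outside the cubes contribute zero. Inside $Q/\varepsilon$, enlarge both the sum and the maximum to $\eta_{r_Q}$. The ergodic theorem gives
$$\limsup\varepsilon^dG(w)\le\sum_Q|Q|\,r_Q\big(g_{r_Q}(w_Q)+\delta\big).$$
By joint continuity of $g$, the right side tends to $\tau I_\tau(\varphi)$ as the approximations are refined. Hence $\limsup G/n\le D(\tau)$.

**Step 3: Compactness of dual potentials.** Linear programming duality for (2) gives $\psi:\mathcal X\to\mathbb R$ such that $G=\sum_xe_x$, where
$$e_x=\max_{y\in\mathcal X}\big[2v_x\cdot(y-x)-|y-x|^2+\psi_x-\psi_y\big]\ge0.$$
Consequently,
$$\sum_xe_x\le C\varepsilon^{-d},\qquad|\psi_x-\psi_y|\le e_x+e_y+2|x-y|^2+K^2.\tag{12}$$
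Pass to a subsequence along which $\varepsilon^dG$ tends to its lower limit and $\varepsilon^d\sum e_x\delta_{\varepsilon x}$ converges vaguely to a measure $\nu$. Then $\nu(\mathbb R^d)\le\liminf\varepsilon^dG$.

Fix a ball $B=B(0,k)$ of integer radius and a rational $0<r_0<\tau\min_{|z|\le k+1}\rho$. Take $q$ from (F2) for $\eta_{r_0}$. For large $n$ and $z\in B/\varepsilon$, we have $q(z)\in\mathcal X$ unless $|q(z)-z|>1/\varepsilon$. By (F2) and Borel–Cantelli, the exceptional set eventually has volume at most one. On it, redefine $q$ to be any point of $\mathcal X\cap(B/\varepsilon)$.

Preimages under $q$ still have bounded volume. The modification adds $O(\varepsilon^{-2})$ to $\int|q(z)-z|^2dz$. Since $d\ge2$, the ergodic theorem and (12) give
$$\int_{B/\varepsilon}\big(e_{q(z)}+|q(z)-z|^2\big)\,dz\le C\varepsilon^{-d}.\tag{13}$$

Define $\Psi_\varepsilon(z)=\varepsilon\psi_{q(z/\varepsilon)}$. By (12) and (13), a translation of length at most $\varepsilon$ changes $\Psi_\varepsilon$ by at most $C\varepsilon$ in $L^1$. Chaining such translations gives
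$$\int_{B\cap(B-b)}|\Psi_\varepsilon(z+b)-\Psi_\varepsilon(z)|\,dz\le C(|b|+\varepsilon).$$
The same two estimates show that the functions built for two different balls differ by $O(\varepsilon)$ in $L^1$ on the smaller ball. Subtract a suitable constant from $\psi$. The Kolmogorov–Riesz theorem and a diagonal argument then give a subsequence with $\Psi_\varepsilon\to\Psi$ in $L^1_{\rm loc}$, where $\Psi\in BV_{\rm loc}(\mathbb R^d)$.

Now let $O$ be an open ball and let $r<\tau\inf_O\rho$ be a positive rational. For $\chi\in C_c(O)$, bounded Lipschitz $F$, and integrable $f$ from a countable family fixed in advance, we claim that
$$\varepsilon^d\sum_{x\in\eta_r}\chi(\varepsilon x)F(\varepsilon\psi_x)f_x\longrightarrow r\,\mathbb E^0f\int\chi F(\Psi).\tag{14}$$

To prove this, set $f_x$ to zero when $|f_x|>m$ or $B(x,2)$ contains more than $m$ points. By the ergodic theorem, the limiting error vanishes as $m\to\infty$. After this truncation, the field
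$$f^*(z)=|B_1|^{-1}\sum_{|x-z|<1}f_x$$
is bounded, as is the corresponding field for $|f|$. By (12) and (13), replacing $F(\varepsilon\psi_x)$ by the average of $F(\varepsilon\psi_{q(z)})$ over $z\in B(x,1)$ changes the left side of (14) by $O(\varepsilon)$. That side therefore equals
$$\int\chi(z)F(\Psi_\varepsilon(z))f^*(z/\varepsilon)\,dz+o(1).$$
Here $F(\Psi_\varepsilon)\to F(\Psi)$ in $L^1(O)$, and $f^*(\cdot/\varepsilon)\to r\,\mathbb E^0f$ weak-* in $L^\infty$. This proves (14).

**Step 4: Lower bound.** For each rational $r$, fix in advance countably many balanced plans whose pairs $(j_p,s_p)$ are dense among all such pairs. Let $p$ be one of them, and take $O$ as above and $0\le\chi\in C_c^\infty(O)$.

Let $F_M$ denote truncation to $[-M,M]$. Put $\psi^M_x=\varepsilon^{-1}F_M(\varepsilon\psi_x)$ on $\mathcal X$, and $\psi_x^M=0$ elsewhere. Choose $\chi'\in C_c(O;[0,1])$ equal to one near the support of $\chi$, and a Lipschitz $\tilde F$ with $1_{|s|>M}\le\tilde F(s)\le1_{|s|>M-1}$. Set $b_x=\chi'(\varepsilon x)\tilde F(\varepsilon\psi_x)$.

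For large $n$ and all $x,y\in\eta_r$ with $\chi(\varepsilon x)>0$,
$$2v_x\cdot(y-x)-|y-x|^2+\psi_x^M-\psi_y^M\le e_x+K^2(b_x+b_y).\tag{15}$$
Indeed, if $\chi'(\varepsilon y)\ne1$, then $|y-x|\ge c/\varepsilon$ and the left side is negative. Otherwise $x,y\in\mathcal X$. If neither potential is truncated, the left side is at most $e_x$. If one is truncated, then $b_x+b_y\ge1$, and $\psi^M_x-\psi^M_y\le(\psi_x-\psi_y)_+$ bounds the left side by $\max(e_x,K^2)$.

Multiply (15) by $\varepsilon^d\chi(\varepsilon x)p(x,y)$ and sum. Row and column sums are at most one. By (14), the upper limit of the right side is therefore at most
$$\int\chi\,d\nu+C\,|\{z\in O:|\Psi(z)|>M-1\}|,$$
with $C$ independent of $M$. By the ergodic theorem and uniform continuity of $v$, the first two terms on the left converge to $r\int\chi\,(2\langle v,j_p\rangle-s_p)$.

For the potential terms, balance gives
$$\sum_{x,y}\chi(\varepsilon x)p(x,y)(\psi^M_x-\psi^M_y)=\sum_{x,y}p(x,y)\psi^M_y\big(\chi(\varepsilon y)-\chi(\varepsilon x)\big).$$
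The sum of $p(x,y)|y-x|^2$ over pairs with an endpoint in $O/\varepsilon$ is $O(\varepsilon^{-d})$. Taylor expansion thus turns the last expression into
$$\sum_yF_M(\varepsilon\psi_y)\nabla\chi(\varepsilon y)\cdot f_y+O(\varepsilon^{1-d}),\qquad f_y=\sum_xp(x,y)(y-x).$$
Mass transport gives $\mathbb E^0f=\bar j_p$. Apply (14), let $M\to\infty$, and put $\varphi=\Psi/2$. Since $\chi$ was arbitrary, we obtain the following inequality between measures on $O$, where $\partial\varphi$ is the distributional gradient:
$$\nu\ge r\big(2\langle v,j_p\rangle-s_p\big)\,dz-2r\,\bar j_p\cdot\partial\varphi.$$

By Lemma 1(b), the vectors $\bar j_p$ are dense in $\mathbb R^d$. Comparing singular parts shows that $\partial\varphi$ has none, so $\varphi\in W^{1,1}_{\rm loc}$. Now compare densities, take the supremum over $p$, and let $r\uparrow\tau\rho(z)$ through rationals. The density of $\nu$ is at least $\tau\rho\,g_{\tau\rho}(v-\nabla\varphi)$ almost everywhere. Lemma 3 gives
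$$\liminf\varepsilon^dG\ge\tau I_\tau(\varphi)\ge\tau D(\tau).$$
This proves (6) for $0<\tau<\infty$.

**Step 5: Endpoints.** If $\tau=0$, a sample can gain only if it lies in the support of $v$ and another rescaled sample lies within $2K$. Hence $\mathbb EG/n\le Cn\varepsilon^d\to0$.

If $\tau=\infty$, (4) gives $G\le\sum_i|V_i-\nabla\varphi(X_i)|^2+C\varepsilon n$ for each $\varphi\in C_c^\infty$. Thus $(G/n-D(\infty))_+\to0$ in $L^1$. Conversely, split the sample into groups of size $\lfloor\tau'\varepsilon^{-d}\rfloor$ and permute within groups. This gives $\liminf\mathbb EG/n\ge D(\tau')$ for every finite $\tau'$, and Lemma 3 completes the proof of (6).

For fixed $\varepsilon$, $\widehat W\to W_2(P,Q_\varepsilon)$ almost surely as $n\to\infty$. Letting $n$ grow sufficiently fast as $\varepsilon\to0$ identifies the limit at $\tau=\infty$ with the population limit. ∎

#### A.1.4 Proof of Proposition 1 and Equation 8

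**Part (a).** By scaling, take $r=1$. If $\xi$ is not constant, exchange mutual nearest neighbors $x,y$ whenever
$$(\xi(\omega_x)-\xi(\omega_y))\cdot(y-x)>|y-x|^2.$$
Such pairs have positive intensity, and each exchange has positive gain. Hence $g_1(\xi)>0$.

Next let $\xi=a$ with $2|a|<\mu_d$. By (F1),
$$\psi_x=\sup_{y\in\eta_1}\big[2a\cdot(y-x)-T(x,y)\big]$$
is finite and nonnegative. The triangle inequality gives $f(y):=2a\cdot y-|y|^2\le\psi_0-\psi_y$. For a balanced plan, mass transport gives
$$\mathbb E^0\sum_yp(0,y)(\psi_0\wedge M-\psi_y\wedge M)=0.$$
The difference in parentheses is at least $\min(f(y),0)$, which is integrable against the plan. Fatou's lemma as $M\to\infty$ shows that the plan has value at most zero. So $g_1(a)=0$, and continuity covers $2|a|=\mu_d$.

Finally let $2|a|>\mu_d$, and take $q$ from (F2) with $\alpha=2$. The passage time from $q(z)$ to the point nearest $z$ is at most $4|q(z)-z|^2$. By (F1), a large positive multiple $b$ of $a$ therefore satisfies $\mathbb ET(q(0),q(b))<2a\cdot b$.

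Let $\gamma_z$ be the cheapest self-avoiding path from $q(z)$ to $q(z+b)$ whose intermediate points lie in $B(z,R)$. Its cost is at most that of the direct step. By dominated convergence, its expected cost is less than $2a\cdot b$ for large $R$. Put $\lambda=(2+|B(0,R)|)^{-1}$ and
$$p(x,y)=\lambda\,|\{z:(x,y)\text{ is a step of }\gamma_z\}|.$$
Row sums are at most one. The row sum minus the column sum at $x$ is $\lambda(|\{z:q(z)=x\}|-|\{z:q(z+b)=x\}|)=0$. By Campbell's formula, the value of this balanced plan is $\lambda(2a\cdot b-\mathbb E\,\mathrm{cost}(\gamma_0))>0$.

**Part (b).** By Lemma 3 and part (a), $D(\tau)=0$ exactly when $v$ does not depend on $\omega$ and some $\varphi\in W^{1,1}_{\rm loc}$ satisfies $2|v-\nabla\varphi|\le\mu_d(\tau\rho)^{-1/d}$ almost everywhere. A finite infimum in (7) is attained, by weak compactness of the gradients in $L^2_{\rm loc}$. The condition is therefore $\tau\le\tau_c$.

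**Equation 8.** Call its right side $\kappa^*$. Mollifying a competitor in (7) and integrating around a polygon gives $\kappa^*\le\kappa$.

Conversely, suppose $\kappa^*<\infty$. Let $\varphi(z)$ be the supremum of $\int(v\cdot dz-\kappa^*\rho^{-1/d}ds)$ over polygonal paths from $0$ to $z$. Closing each path by a segment shows that $\varphi$ is finite. Appending a segment gives
$$\varphi(z+b)-\varphi(z)\ge\int_{[z,z+b]}\big(v\cdot dz-\kappa^*\rho^{-1/d}ds\big).$$
Thus $\varphi$ is locally Lipschitz, and $|v-\nabla\varphi|\le\kappa^*\rho^{-1/d}$ wherever it is differentiable. Hence $\kappa\le\kappa^*$. ∎

#### A.1.5 Proof of Theorem 2

For (ii), Theorem 1 and Proposition 1 give $G\ge cn$ with probability tending to one. This proves the bound on $\widehat W$. The number of moved samples is at least linear because $G\le\sum_{\pi(i)\ne i}|V_i^\varepsilon|^2$ and the variables $|V^\varepsilon|^2$ are uniformly integrable.

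For (i), we must exclude every nontrivial cycle of nonnegative gain. Adding samples preserves such a cycle, so we may assume $n\varepsilon^d\to\tau\in(0,\tau_c)$. We use the coupling (11). By (A) and (B), $v_\varepsilon\to v$ locally uniformly, and $v$ is Lipschitz.

**Step 1: A smooth potential.** Choose $\kappa'$ with $\kappa<\kappa'<\mu_d\tau^{-1/d}/2$, and a locally Lipschitz $\varphi_0$ with $\rho^{1/d}|v-\nabla\varphi_0|\le\kappa'$. Outside some ball $B$ we also have $\rho^{1/d}|v|\le\kappa'$. Truncating $\varphi_0$ at a level above $\sup_B|\varphi_0|$ therefore preserves the bound.

For a cutoff $\chi$ equal to one on $B$,
$$v-\nabla(\chi\varphi_0)=\chi(v-\nabla\varphi_0)+(1-\chi)v-\varphi_0\nabla\chi.$$
Take $\nabla\chi$ small and then mollify. Since $v$ and $\rho$ are continuous, we obtain $\varphi\in C_c^\infty$ and $\gamma\in(0,1)$ such that $w=v-\nabla\varphi$ satisfies
$$2|w|\le(1-\gamma)\mu_d(\tau\rho)^{-1/d}.\tag{16}$$
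The maps $w_\varepsilon=v_\varepsilon-\nabla\varphi$ are uniformly Lipschitz and satisfy $|w_\varepsilon(z)|\le C(1+|z|)$.

**Step 2: Estimates for all paths.** Suppose that $A\subset\mathbb R^d$, $f\ge0$ and $\lambda>0$ satisfy $\int_A\rho e^f<\infty$ and
$$n\varepsilon^d\sup_A(\rho e^f)\int e^{-\lambda|y|}dy\le\tfrac12.$$
Sum $\exp(\sum_if(\varepsilon x_i)-\lambda\sum_i|x_{i+1}-x_i|)$ over all sequences of distinct sample points in $A/\varepsilon$. Integrating one point at a time bounds the expectation by $2n\int_A\rho e^f$. With probability tending to one, every term is therefore at most $n^2$.

Apply this first with $A=\mathbb R^d$, $f=1$ and large $\lambda$. Given $\delta>0$, apply it again with $A=\{|z|>R\}$, $f=c_0|z|^2/2$, $\lambda=c_0\delta^2/2$ and large $R=R(\delta)\ge1$. Deleting points does not lengthen a path. Hence, with probability tending to one, every path through $k$ distinct sample points, of Euclidean length $\ell$, satisfies
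$$k\le C\ell+2\log n,\qquad\sum_{i:|\varepsilon x_i|>R}|\varepsilon x_i|^2\le\delta^2\ell+C\log n.\tag{17}$$

Let $T_r$ be the passage time in $\eta_r$. For fixed $r$,
$$T_r(x,y)\ge\mu_dr^{-1/d}|x-y|-o(1/\varepsilon)\tag{18}$$
in probability, uniformly over $|x|,|y|\le(R+2)/\varepsilon$. To see this, apply (F1) and stationarity at each point $z$ of a finite $(\delta'/\varepsilon)$-net. Then use $T_r(x,y)\ge T_r(z,y)-T_r(z,x)$ and let $\delta'\to0$.

**Step 3: A cycle of nonnegative gain is long.** Consider a cycle through $k\ge2$ distinct sample points, with steps $\Delta_i=x_{i+1}-x_i$. Write $\ell=\sum|\Delta_i|$ and $\mathcal C=\sum|\Delta_i|^2$, and suppose that
$$\mathcal C\le2\sum_iv_\varepsilon(\varepsilon x_i)\cdot\Delta_i.$$
Since $\sum\Delta_i=0$, we may subtract $v_\varepsilon(\varepsilon x_1)$ from the field. This gives $\mathcal C\le2L\varepsilon\ell^2\le2L\varepsilon k\,\mathcal C$, so $k\ge c/\varepsilon$. As $\log n=o(1/\varepsilon)$, (17) yields $k\le C\ell$. Combining this with $\ell^2\le k\,\mathcal C$ gives
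$$c/\varepsilon\le\ell\le C\,\mathcal C.\tag{19}$$
By (4), we also have
$$(1-o(1))\,\mathcal C\le2\sum_iw_\varepsilon(\varepsilon x_i)\cdot\Delta_i.\tag{20}$$

**Step 4: A long cycle has negative gain.** Fix $b\in(0,1)$. Starting at $x_1$, split $x_1,\dots,x_k$ into maximal consecutive pieces $x_s,\dots,x_t$ that stay within $b/\varepsilon$ of their first point. Call the step $\Delta_t$ that leaves a piece its *link*. Every piece except the last has length at least $b/\varepsilon$ when its link is included. By (19), the number $J$ of pieces satisfies
$$J\le1+\varepsilon\ell/b\le C_b\,\varepsilon\,\mathcal C.$$
Call a piece *outer* if $|\varepsilon x_s|>R+1$, and *inner* otherwise. We bound three contributions to the right side of (20). Constants written $C$ do not depend on $\delta$, $R$ or $b$.

*Outer pieces and their links.* These steps start at points with $|\varepsilon x_i|>R$. By Cauchy–Schwarz, (17) and (19), they contribute at most
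$$C(\delta^2\ell+C\log n)^{1/2}\mathcal C^{1/2}\le(C\delta+o(1))\,\mathcal C.$$

*Links of inner pieces.* They contribute at most $C_R(J\mathcal C)^{1/2}=o(\mathcal C)$.

*Steps within inner pieces.* Freezing the field at the first point of a piece gives
$$2\sum_{i=s}^{t-1}w_\varepsilon(\varepsilon x_i)\cdot\Delta_i\le2w(\varepsilon x_s)\cdot(x_t-x_s)+(Cb+o(1))\sum_{i=s}^{t-1}|\Delta_i|.$$
Let $r$ be the smallest integer power of $1+\delta$ that is at least $(1+\delta)\tau\rho(\varepsilon x_s)$. Only finitely many values of $r$ can occur. If $b$ is small in terms of $\delta$ and $R$, then (11) and uniform continuity of $\rho$ place the whole piece in $\eta_r$. Since $r\le(1+\delta)^2\tau\rho(\varepsilon x_s)$ and $d\ge2$, (16) and (18) give
$$2w(\varepsilon x_s)\cdot(x_t-x_s)\le(1-\gamma)(1+\delta)\sum_{i=s}^{t-1}|\Delta_i|^2+o(1/\varepsilon).$$
These errors add up to $J\cdot o(1/\varepsilon)=o(\mathcal C)$.

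Substituting the three bounds into (20) gives
$$1\le(1-\gamma)(1+\delta)+C\delta+Cb+o(1),$$
uniformly over cycles. This is false when $\delta$ and then $b$ are chosen small enough. With probability tending to one, every nontrivial cycle therefore has negative gain. ∎

#### A.1.6 Proofs of Corollary 1 and Proposition 2

**Corollary 1.** Theorem 1 gives the limit in (9). Choose $\varphi_k\in C_c^\infty$ with $V-\nabla\varphi_k(X)\to V^\perp$ in $L^2$. Lemma 1(a) and (c) give
$$D(\tau)\le\mathbb E\Big[|V^\perp|^2\big(1-e^{-\tau\rho(X)|B_1||V^\perp|^d}\big)\Big],$$
which is the inequality in (9). The limiting bias is positive for finite $\tau$ and zero for $\tau=\infty$. Passing to subsequences gives the equivalence. ∎

**Proposition 2.** Let $0<|a|^2<d/(2\pi e)$ and $\lambda=d/(2|a|^2)$. Sum $\exp(\lambda\sum_i(2a\cdot\Delta_i-|\Delta_i|^2))$ over self-avoiding $k$-step paths in $\eta_1$ from the origin. By the Mecke formula, the expectation is
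$$\big(e^{\lambda|a|^2}(\pi/\lambda)^{d/2}\big)^k=(2\pi e|a|^2/d)^{kd/2}.$$
This is summable in $k$, so $\sup_{y\in\eta_1}[2a\cdot y-T(0,y)]<\infty$ almost surely. By (F1), $2|a|\le\mu_d$, which proves the lower bound.

For the upper bound, step from $x$ to the point with the smallest first coordinate in the cone $x+\{y:y_1>0,\ |y_\perp|\le y_1\}$. The half-space ahead is unexplored, so the steps are independent and identically distributed. Their first coordinate $\zeta$ satisfies $\mathbb P(\zeta>s)=\exp(-\beta s^d/d)$, where $\beta$ is the volume of the unit ball in $\mathbb R^{d-1}$. Each step costs at most $2\zeta^2$. The law of large numbers and Stirling's formula give
$$\mu_d\le\frac{2\,\mathbb E\zeta^2}{\mathbb E\zeta}=2\Big(\frac d\beta\Big)^{1/d}\frac{\Gamma(1+2/d)}{\Gamma(1+1/d)}=(1+o(1))\sqrt{\frac{2d}{\pi e}}.\qquad∎$$
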